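\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Pbar}{\overline{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Shat}{\hat{S}}
\newcommand{\Scheck}{\check{S}}
\newcommand{\tv}[1]{\left\lVert #1\right\rVert_{TV}}

\begin{document}
\sloppy

\title{A Short Proof of the Hybrid Coding Bound\\
for Joint Source-Channel Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Cuff and Poor gave an inner bound for lossy transmission over a
wiretap channel when past source symbols are disclosed to the
eavesdropper. A short, self-contained proof of their basic hybrid coding
theorem is given for finite alphabets. The code is one bin of a random
partition, and a single first-moment estimate takes care of encoding,
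decoding and secrecy. No soft-covering lemma, channel coding theorem or
rate of convergence is needed. With one more term, the same estimate
proves their superposition bound, provided that its last distortion term
is conditioned on both auxiliary variables. An example shows that the
superposition bound is false without this correction.
\end{abstract}

\section{Introduction}
In the classical theory of secrecy \cite{shannon,wyner,ck}, an
eavesdropper is judged by its equivocation. Yamamoto \cite{yamamoto}
proposed to judge it by the distortion of its best estimate of the
source. Schieler and Cuff \cite{schieler-rd} showed that this criterion
becomes robust, and includes equivocation as a special case, if the
eavesdropper is told each source symbol after estimating it.

For noisy channels, this causal disclosure model was first treated by
separate source and channel coding \cite{separate}. Song, Cuff and Poor
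\cite{scp} then applied hybrid coding \cite{hybrid} to it. Their
Theorem~2 (Scheme~I) comes with a proof outline built on the likelihood
encoder \cite{le} and soft covering \cite{cuff}. Their Theorem~3
(Scheme~II) is a superposition version, for which the proof is only
indicated. We know of no later simplification of either argument.

In this work we prove the Scheme~I theorem from a count of collisions
under a random function, the weak law of large numbers, and the
inequalities of Jensen, Cauchy--Schwarz and Markov. As is implicit in
\cite{scp}, alphabets are finite. The starting point is that the
conditions of the theorem only ask for one number to lie above one
conditional entropy and below two others. That number is the rate of a
bin index. The same argument gives the Scheme~II bound with one term
corrected, and Section~\ref{example} disproves the uncorrected statement.

The tools have clear precedents. Turning a public bin index of an i.i.d.\
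sequence into a code is the method of Yassaee, Aref and Gohari
\cite{osrb}, who also used nested bins and noted the connection to hybrid
coding; see also \cite{rr}. The use of Jensen's inequality for a sampling
decoder and for the Bhattacharyya coefficient comes from
\cite{oneshot,osrb,fidelity}. Splitting the block at a transition time is
the idea of \cite{scp}. Our contribution is the reduction of the causal
disclosure theorems to a single estimate, together with the correction.

\section{Preliminaries}
\subsection{Notation}
All alphabets are finite, logarithms are in base two, and limits are
taken as $n\to\infty$. We write $S^k=(S_1,\dots,S_k)$,
$[N]=\{1,\dots,N\}$ and $[x]^+=\max\{x,0\}$. In ratios, $0/0=0$ and
$c/0=\infty$ for $c>0$. The distortion $d$ takes values in
$[0,d_{max}]$, and $d(s^n,\hat s^n)=\frac1n\sum_t d(s_t,\hat s_t)$.
Single-letter distributions are denoted by $\Pbar$, and
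$$\Delta(A)\triangleq\min_{\psi}\Ebb_{\Pbar}[d(S,\psi(A))]$$
is the least distortion in estimating $S$ from $A$.

\subsection{Total Variation Distance}
Let $\tv{P-Q}=\frac12\sum|P-Q|$. This distance is unchanged when further
variables are adjoined to $P$ and to $Q$ through the same conditional
distribution. For $0\le g\le d_{max}$,
\begin{equation}
|\Ebb_P[g]-\Ebb_Q[g]|\le d_{max}\tv{P-Q}. \label{tv}
\end{equation}
Applying Cauchy--Schwarz to
$|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$ gives
\begin{equation}
\tv{P-Q}^2\le 1-\Big(\sum\sqrt{PQ}\Big)^2. \label{bhat}
\end{equation}

\subsection{Binning Lemma}
The following lemma is our only random coding estimate. Its two parts are
forms of Slepian--Wolf coding \cite{sw} and of privacy amplification, and
both follow from the one inequality \eqref{key}.

\begin{lem}\label{bin}
Let $(T,W)$ and $N$ depend on $n$, with
$-\frac1n\log P_{T|W}(T|W)\to h$ in probability and
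$\frac1n\log N\to R$. Let $f$ be a uniformly random function from the
alphabet of $T$ to $[N]$, independent of $(T,W)$. Put $J=(f,f(T))$, and
let $Q_J$ be the uniform distribution on all pairs (function, element of
$[N]$).
\begin{itemize}
\item[(a)] If $R>h$, a sample $\hat T$ from $P_{T|JW}(\cdot|J,W)$
satisfies $\Pbb[\hat T=T]\to1$.
\item[(b)] If $R<h$, then $\tv{P_{JW}-Q_JP_W}\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\xi=NP_{T|W}(T|W)$. In probability, $\xi\to\infty$ in case (a) and
$\xi\to0$ in case (b). Consider the likelihood ratio
\begin{equation}
L=\frac{P_{JW}(J,W)}{Q_J(J)P_W(W)}
 =N\!\!\sum_{a:\,f(a)=f(T)}\!\!P_{T|W}(a|W). \label{L}
\end{equation}
The term $a=T$ contributes $\xi$, and any other $a$ enters the sum with
probability $1/N$. Hence
\begin{equation}
\Ebb[L\,|\,T,W]\le 1+\xi. \label{key}
\end{equation}
By Bayes' rule, $P_{T|JW}(T|J,W)=\xi/L$. Jensen's inequality, applied
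conditionally on $(T,W)$, now gives
\begin{align}
\Pbb[\hat T=T]&=\Ebb[\xi/L]\ge\Ebb[\xi/(1+\xi)],\label{ja}\\
\sum\sqrt{P_{JW}\,Q_JP_W}&=\Ebb[L^{-1/2}]\ge\Ebb[(1+\xi)^{-1/2}].
\label{jb}
\end{align}
By bounded convergence, the right side of \eqref{ja} tends to $1$ in case
(a), and that of \eqref{jb} tends to $1$ in case (b). In the latter case
apply \eqref{bhat}.
\end{proof}

\section{Problem Setup and Previous Work}
\subsection{Problem Setup}
The source $S^n$ is i.i.d.\ with distribution $\Pbar_S$. A code consists
of a stochastic encoder from $S^n$ to $X^n$ and a stochastic decoder from
$Y^n$ to $\Shat^n$. A memoryless channel $\Pbar_{YZ|X}$ with input $X^n$
delivers $Y^n$ to the legitimate receiver and $Z^n$ to the eavesdropper.
The eavesdropper knows the code and forms the estimates
$\Scheck_t=\psi_t(Z^n,S^{t-1})$. By linearity of expectation, it gains
nothing from randomizing them.

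\begin{defn}
The pair $(D_b,D_e)$ is achievable if some sequence of codes satisfies
\begin{align*}
\limsup_n\ \Ebb[d(S^n,\Shat^n)]&\le D_b,\\
\liminf_n\ \min_{\psi_1,\dots,\psi_n}\Ebb[d(S^n,\Scheck^n)]&\ge D_e.
\end{align*}
\end{defn}

By the usual diagonal argument, the set of achievable pairs is closed.

\subsection{Previous Proof}\label{prev}
The argument of \cite{scp} starts from a random codebook and compares the
likelihood encoder with an idealized system. For the legitimate receiver,
it invokes a good channel decoder and the Wyner--Ziv analysis of
\cite{le}. For the eavesdropper, it introduces an auxiliary distribution
for each time index, applies a soft-covering lemma for partly observed
outputs, and controls the distribution of each codeword coordinate. These
approximation errors are summed over time, and exponential bounds are
used to keep the sums small.

\section{Main Results}
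We first state and prove the basic bound. We then add a second layer, and
finish by comparing the proof with the earlier one. The names of the two
bounds are those of \cite{scp}, although our codes are different.

\subsection{Scheme I -- Basic Hybrid Coding}
\begin{thm}[Theorem 2 of \cite{scp}]\label{one}
Fix a distribution $\Pbar_S\Pbar_{U|S}\Pbar_{X|SU}\Pbar_{YZ|X}$ on finite
alphabets with $I(U;S)<I(U;Y)$, and a function $\phi$. Let
\begin{equation}
\beta=\min\left\{\frac{[I(U;Y)-I(U;Z)]^+}{I(S;U|Z)},1\right\}.
\label{beta}
\end{equation}
Then $(D_b,D_e)$ is achievable whenever
\begin{align*}
D_b&\ge\Ebb[d(S,\phi(U,Y))],\\
D_e&\le\beta\Delta(Z)+(1-\beta)\Delta(U,Z).
\end{align*}
\end{thm}

If $I(S;U|Z)=0$, then $\Delta(Z)=\Delta(U,Z)$, so our convention on
ratios does not affect this statement.

\subsection{Proof of Scheme I}
Put $D=\Ebb[d(S,\phi(U,Y))]$. Fix $\theta\in(0,1)$, and set
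$\tau=\theta\beta$ and $k=\lfloor\tau n\rfloor$. Since we may let
$\theta\to1$, it suffices to achieve $(D,D')$, where
$$D'=\tau\Delta(Z)+(1-\tau)\Delta(U,Z).$$
The hypothesis says that $H(U|Y)<H(U|S)$. If $\tau>0$, then \eqref{beta}
gives $\tau I(S;U|Z)<H(U|Z)-H(U|Y)$. We can therefore choose $R$ with
\begin{align}
H(U|Y)<R&<H(U|S),\label{r1}\\
R&<H(U|Z)-\tau I(S;U|Z)\quad\text{if }\tau>0.\label{r2}
\end{align}

\textbf{Binning:} Under a distribution $P$, let $(S^n,U^n,X^n,Y^n,Z^n)$
be i.i.d.\ according to $\Pbar$. Let $f:\mathcal U^n\to[N]$ be an
independent, uniformly random function, where $N=\lceil2^{nR}\rceil$, and
put $J=(f,f(U^n))$.

Apply Lemma~\ref{bin} with $T=U^n$ and with $W$ equal in turn to $Y^n$,
$S^n$ and $(Z^n,S^k)$. In each case $P_{T|W}$ is a product over time. By
the weak law of large numbers, the three values of $h$ are $H(U|Y)$,
$H(U|S)$ and $\tau H(U|SZ)+(1-\tau)H(U|Z)$. The last is the right side of
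\eqref{r2}. Thus, with $\hat U^n$ sampled from $P_{U^n|JY^n}$,
\begin{align}
\Pbb_P[\hat U^n\ne U^n]&\to0,\label{dec}\\
\tv{P_{JS^n}-Q_JP_{S^n}}&\to0,\label{src}\\
\tv{P_{JZ^nS^k}-Q_JP_{Z^nS^k}}&\to0\quad\text{if }\tau>0.\label{sec}
\end{align}
Each pair $j$ of a function and a bin index defines a code as follows.
Conditional distributions given null events are fixed arbitrarily.

\textbf{Encoder:} Draw $X^n$ from $P_{X^n|JS^n}(\cdot|j,S^n)$.

\textbf{Decoder:} Draw $\hat U^n$ from $P_{U^n|JY^n}(\cdot|j,Y^n)$ and
output $\Shat_t=\phi(\hat U_t,Y_t)$.

\textbf{Analysis:} Let $d_b(j)$ and $d_e(j)$ be the expected distortions
of the legitimate receiver and of the best eavesdropper for code $j$. Let
$Q$ describe the experiment of drawing $J\sim Q_J$ independently of the
source and running code $J$. Under $P$ we have the Markov chain
$JS^n-X^n-Y^nZ^n$. So both $P$ and $Q$ generate
$(X^n,Y^n,Z^n,\Shat^n)$ from $(J,S^n)$ by the same encoder, channel and
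decoder. On these variables, \eqref{src} gives
\begin{equation}
\tv{P-Q}\to0.\label{PQ}
\end{equation}

\subsubsection{Distortion at the legitimate receiver}
Under $P$, $d(S^n,\Shat^n)\to D$ in probability, by \eqref{dec} and the
weak law. By \eqref{PQ} this also holds under $Q$. Since $d$ is bounded,
\begin{equation}
\Ebb_Q|d_b(J)-D|\le\Ebb_Q|d(S^n,\Shat^n)-D|\to0.\label{bob}
\end{equation}

\subsubsection{Distortion at the eavesdropper}
Let $\Scheck_t=\psi_t(J,Z^n,S^{t-1})$, where the functions
$\psi_t(j,\cdot,\cdot)$ are optimal against code $j$.

Take $t\le k$. Under the product distribution in \eqref{sec}, the
distribution of $S_t$ given $(J,Z^n,S^{t-1})$ is
$\Pbar_{S|Z}(\cdot|Z_t)$, so $\Scheck_t$ has expected distortion at least
$\Delta(Z)$. The total distortion up to time $k$ is a function of
$(J,Z^n,S^k)$. One application of \eqref{tv} therefore gives
\begin{equation}
\Ebb_P\Big[\frac1n\sum_{t\le k}d(S_t,\Scheck_t)\Big]
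\ge\tau\Delta(Z)-o(1).\label{early}
\end{equation}
For $\tau=0$ this holds trivially.

Take $t>k$. Under $P$, the estimate $\Scheck_t$ is a function of
$(f,U^n,Z^n,S^{t-1})$, and the distribution of $S_t$ given these
variables is exactly $\Pbar_{S|UZ}(\cdot|U_t,Z_t)$. Hence
\begin{equation}
\Ebb_P[d(S_t,\Scheck_t)]\ge\Delta(U,Z).\label{late}
\end{equation}
Combining \eqref{early}, \eqref{late} and \eqref{PQ}, we get
\begin{equation}
\Ebb_Q[d_e(J)]=\Ebb_Q[d(S^n,\Scheck^n)]\ge D'-o(1).\label{eve}
\end{equation}

\subsubsection{Choice of one code}
Choose $\epsilon_n>0$, tending to zero, so that the left side of
\eqref{bob} is at most $\epsilon_n^2$. By Markov's inequality, the codes
with $d_b(j)>D+\epsilon_n$ have $Q_J$-probability at most $\epsilon_n$.
They contribute at most $\epsilon_nd_{max}$ to \eqref{eve}. For large
$n$, some code $j$ thus has both $d_b(j)\le D+\epsilon_n$ and
$d_e(j)\ge D'-o(1)$. \qed

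\subsection{Scheme II -- Superposition Hybrid Coding}
\begin{thm}[Theorem 3 of \cite{scp}, corrected]\label{two}
Fix a distribution
$\Pbar_S\Pbar_{V|S}\Pbar_{U|V}\Pbar_{X|SUV}\Pbar_{YZ|X}$ on finite
alphabets with $I(V;S)<I(UV;Y)$, and a function $\phi$. Define $\beta$ by
\eqref{beta}, and let
\begin{align*}
r_s&=\min\{I(V;Y|U),\,I(UV;Y)-I(S;U)\},\\
\alpha&=\min\left\{\frac{[r_s-I(Z;V|U)]^+}{I(S;V|ZU)},1\right\},
\quad\mu=\min\{\alpha,\beta\}.
\end{align*}
Then $(D_b,D_e)$ is achievable whenever $D_b\ge\Ebb[d(S,\phi(V,Y))]$ and
\begin{align}
D_e\le{}&\mu\Delta(Z)+(\alpha-\mu)\Delta(U,Z)\nonumber\\
&+(1-\alpha)\Delta(U,V,Z).\label{de2}
\end{align}
\end{thm}

The statement in \cite{scp} has $\Delta(V,Z)$ in place of
$\Delta(U,V,Z)$, and is false in general (Section~\ref{example}). The two
statements coincide if $\Pbar_{X|SUV}=\Pbar_{X|SV}$, since then
$U-V-SZ$. This covers the case where $U$ is a function of $V$, as well as
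the substitutions in Corollaries~1 and~2 of \cite{scp}.

\begin{proof}
Fix $\theta\in(0,1)$. Set $\tau=\theta\mu$, $\sigma=\theta\alpha$,
$k=\lfloor\tau n\rfloor$, $l=\lfloor\sigma n\rfloor$, and
$$R_1=\min\{H(U|Y),H(U|S)\},\quad R_2=H(UV|Y)-R_1.$$
Expanding $r_s$ in entropies shows that $R_2=H(V|U)-r_s$. Also
$I(UV;S)=I(V;S)$. For small $\delta>0$, the hypothesis and the
definitions of $\alpha$ and $\beta$ therefore give
\begin{align}
R_1+R_2+2\delta&<H(UV|S),\label{s1}\\
R_2+2\delta&<H(V|UZ)-\sigma I(S;V|UZ),\label{s2}\\
R_1&<H(U|Z)-\tau I(S;U|Z).\label{s3}
\end{align}
Here \eqref{s2} is asserted and used only if $\sigma>0$, and \eqref{s3}
only if $\tau>0$.

Under $P$, take all sequences i.i.d.\ according to $\Pbar$, and let
$T=(U^n,V^n)$. Use
$$f(u^n,v^n)=(f_1(u^n),f_2(u^n,v^n)),\qquad J=(f,f(T)),$$
where $f_1$ and $f_2$ are uniformly random functions into $[N_1]$ and
$[N_2]$, independent of each other and of the sequences, with
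$N_1=\lceil2^{n(R_1-\delta)}\rceil$ and
$N_2=\lceil2^{n(R_2+2\delta)}\rceil$. The rate $R$ of $N=N_1N_2$
satisfies
$$H(UV|Y)=R_1+R_2<R\le R_1+R_2+2\delta.$$

With $Q_J$ uniform on pairs of such a function and an index, \eqref{L}
still holds. Two distinct values of $T$ now collide with probability
$1/N_2$ if they share $u^n$, and $1/N$ otherwise. So \eqref{key} becomes
$$\Ebb[L\,|\,T,W]\le1+\xi+\eta,\quad \eta=(N_1-1)P_{U^n|W}(U^n|W).$$
Let $W$ be $Y^n$, $S^n$ or, if $\tau>0$, $(Z^n,S^k)$. The limit in
probability of $-\frac1n\log P_{U^n|W}(U^n|W)$ is at least $R_1$, by the
definition of $R_1$ and \eqref{s3}. Since $N_1-1\le2^{n(R_1-\delta)}$, we
have $\eta\to0$ in probability. Replacing $1+\xi$ by $1+\xi+\eta$ in
\eqref{ja} and \eqref{jb} shows that Lemma~\ref{bin} remains valid for
these $W$.

We obtain \eqref{dec}, for $T$, from $R>H(UV|Y)$, and \eqref{src} from
\eqref{s1}. If $\tau>0$, adding \eqref{s2} and \eqref{s3} and using
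$\tau\le\sigma$ gives $R<H(UV|Z)-\tau I(S;UV|Z)$, which yields
\eqref{sec}.

Define the codes as before, with the decoder sampling
$(\hat U^n,\hat V^n)$ and putting $\Shat_t=\phi(\hat V_t,Y_t)$. Then
\eqref{PQ}, \eqref{bob} and \eqref{early} follow as before, with
$D=\Ebb[d(S,\phi(V,Y))]$. For $t>l$, the argument for \eqref{late}, with
$T$ in place of $U^n$, gives the bound $\Delta(U,V,Z)$.

It remains to treat $k<t\le l$ when $\sigma>0$. By \eqref{s2},
Lemma~\ref{bin}(b) applies to $J_2=(f_2,f_2(T))$ and $W=(U^n,Z^n,S^l)$.
As $f_1$ is independent of $(J_2,W)$,
$$\tv{P_{f_1J_2W}-P_{f_1}Q_{J_2}P_W}\to0.$$
The estimate $\Scheck_t$ is a function of $(f_1,J_2,U^n,Z^n,S^{t-1})$.
Under the product distribution, $S_t$ given these variables has
distribution $\Pbar_{S|UZ}(\cdot|U_t,Z_t)$. By \eqref{tv},
$$\Ebb_P\Big[\frac1n\sum_{k<t\le l}d(S_t,\Scheck_t)\Big]
\ge(\sigma-\tau)\Delta(U,Z)-o(1).$$
Thus \eqref{eve} holds with
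$$D'=\tau\Delta(Z)+(\sigma-\tau)\Delta(U,Z)+(1-\sigma)\Delta(U,V,Z).$$
Choose one code as before, and let $\theta\to1$.
\end{proof}

\subsection{Proof Comparison}
Three parts of the argument in Section~\ref{prev} have been removed.
First, separate covering and channel coding theorems are replaced by the
two regimes of \eqref{key}. Second, the code is not fixed until the last
step, and the sequences are exactly i.i.d.\ under $P$. The receiver's
distortion is then a law of large numbers and \eqref{late} has no error
term, so neither the Wyner--Ziv analysis nor the estimates on codeword
coordinates are needed. Third, all times before the transition are
handled by the single comparison \eqref{sec}. No errors are summed over
time, so no exponent is required.

A direct appeal to the framework of \cite{osrb} would use the
Slepian--Wolf theorem and a separate theorem on random distributions, and
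would fix the binning and the bin index in two steps. Making $f$ part of
$J$ lets both facts be read from one likelihood ratio, and leaves one
selection step.

\section{Numerical Example}\label{example}
We show that $\Delta(U,V,Z)$ in \eqref{de2} cannot be replaced by
$\Delta(V,Z)$. Let $S$ be a fair bit and let $d$ be Hamming distortion.
The channel input is $X=(G,A,K)\in\{1,2,3\}\times\{0,1\}^2$. The
legitimate receiver sees $Y=X$. The eavesdropper sees $Z=(G,A,K')$, where
$K'$ is $K$ erased with probability $1/4$.

\textbf{Upper bound:} If a sequence of codes achieves $D_b=0$, Fano's
inequality applied to each letter gives $H(S^n|Y^n)=o(n)$. Hence
\begin{align*}
\sum_{t=1}^nH(S_t|Z^nS^{t-1})&=H(S^n|Z^n)\\
&\le H(Y^n|Z^n)+o(n)\le\frac n4+o(n).
\end{align*}
The binary entropy of $p$ is at least $2\min\{p,1-p\}$. So guessing the
likelier value of $S_t$ fails with probability at most
$\frac12H(S_t|Z^nS^{t-1})$. Every achievable pair $(0,D_e)$ therefore has
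$D_e\le1/8$.

\textbf{Auxiliary variables:} Let $S$, $K$ and $G$ be independent, with
$K$ a fair bit and $G$ distributed as $(\frac16,\frac16,\frac23)$. The
table defines $U$, $V$ and $A$, and lists each quantity conditionally on
$G$. Since each of $U,V,Y,Z$ determines $G$, the last column is the
unconditional value.

\begin{center}
\footnotesize
\setlength{\tabcolsep}{2.5pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc|c}
 & $G=1$ & $G=2$ & $G=3$ & mean\\ \hline
$U$ & $(1,S)$ & $2$ & $(3,K)$ &\\
$V$ & $(1,S,K)$ & $(2,S,K)$ & $3$ &\\
$A$ & $0$ & $0$ & $S\oplus K$ &\\ \hline
$I(U;Y)-I(U;Z)$ & $0$ & $0$ & $1/4$ & $1/6$\\
$I(S;U|Z)$ & $1$ & $0$ & $1/4$ & $1/3$\\
$I(V;Y|U)-I(V;Z|U)$ & $1/4$ & $1/4$ & $0$ & $1/12$\\
$I(S;V|ZU)$ & $0$ & $1$ & $0$ & $1/6$\\
$\Delta(Z)$ & $1/2$ & $1/2$ & $1/8$ & $1/4$\\
$\Delta(V,Z)$ & $0$ & $0$ & $1/8$ & $1/12$\\
$\Delta(U,V,Z)$ & $0$ & $0$ & $0$ & $0$
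\end{tabular}
\end{center}

The chain $U-V-S$ holds, $X$ is a function of $(S,U,V)$, and $S$ is a
function of $(V,Y)$, so $D_b=0$ is allowed. Moreover,
$$I(U;S)\le I(V;S)=\tfrac13<H(G)\le I(U;Y).$$
Hence $I(V;S)<I(UV;Y)$ and $r_s=I(V;Y|U)$, and the table gives
$\alpha=\beta=1/2$. Theorem~3 of \cite{scp} would then make
$$D_e=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac1{12}=\tfrac16$$
achievable with $D_b=0$, which contradicts the upper bound.
Theorem~\ref{two} gives $D_e=1/8$, which is optimal.

\section{Conclusion}
For finite alphabets, the basic hybrid coding bound of \cite{scp} follows
from a bin index that is long enough to determine $U^n$ given $Y^n$, yet
short enough to be nearly independent of $S^n$ and, separately, of
$(Z^n,S^k)$. One collision count establishes all three properties. It
also gives the superposition bound, in which the eavesdropper must be
credited with both auxiliary variables after the last transition. We have
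not addressed whether these inner bounds are tight in general.

\end{document}
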